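# Recovering Labels from a Crowd of Specialists: One Convex Program and a Computational Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd of $n$ workers answers $d$ binary tasks, and each answer is observed with probability $\lambda$, where $1/\lambda\le n\le d$. When a single ranking of the workers is valid on every task, the labels can be recovered in polynomial time at the parametric rate $d/\lambda$, up to logarithms. We ask which other models allow this. Our framework covers every class of nonnegative ability matrices that is closed under resampling workers and tasks and under adding uninformative ones.

To each such model we attach a combinatorial quantity $s$, its *specialization number*. A single convex program, which knows nothing about the model, has risk $O((1+s)d\log^2(d)/\lambda)$. When $d$ is of order $n$ and $s\ge1$, we prove in every model a lower bound for polynomials of degree $o(\log^2 n)$ that matches this rate up to a factor $n^{o(1)}$.

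For nonzero scale-invariant models we obtain a dichotomy. Either the parametric rate is attained in polynomial time, up to logarithms, or no polynomial-time method improves on the worst-case rate of majority voting by a polynomial factor. The second statement concerns $n=d$ and $\lambda=1$, and assumes the planted clique conjecture. In that setting, giving each worker two skills instead of one leaves the minimax rate at $n$, up to logarithms, and raises the polynomial-time rate to $n^{3/2-o(1)}$.

**Keywords:** Crowdsourcing, Statistical-computational gap, Planted clique, Low-degree polynomials, Minimax

## 1. Introduction

Labels collected from a crowd are noisy, and the workers differ in reliability. Majority voting ignores these differences. To do better, a method must learn whom to trust without seeing any correct answer. This requires an assumption on how the abilities are organized, and the theory has mostly advanced one assumption at a time.

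We consider $n$ *workers* and $d$ *tasks*. Task $k$ has an unknown *label* $x_k^*\in\{-1,1\}$, and the *ability* of worker $i$ on that task is $M_{ik}\in[0,1]$. In the one-coin version of the model of Dawid and Skene (1979), studied for instance by Karger et al. (2011), $M_{ik}$ does not depend on $k$. The permutation-based models of Shah et al. (2020) and Pilliat (2025) are much larger, but they still require a better worker to be better on every task. Real crowds contain specialists, as documented by Welinder et al. (2010) and Kim et al. (2021). The latter give efficient procedures for a model with finitely many types of workers and tasks, under separation conditions on the types.

### 1.1. Label Recovery Beyond a Single Ranking

We use the observation scheme of Shah et al. (2020). The responses are independent, with

$$
\mathbb P(Y_{ik}=\pm x_k^*)=\lambda\,\frac{1\pm M_{ik}}2,\qquad \mathbb P(Y_{ik}=0)=1-\lambda. \tag{1}
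$$

An error on task $k$ costs $\sum_iM_{ik}^2$. Two rates serve as landmarks. Majority voting has risk at most $d\sqrt{n/\lambda}$ for every $M$. The *parametric rate* $d/\lambda$ cannot be improved even for constant matrices.

Shah et al. (2020) showed that least squares attains the parametric rate, up to logarithms, for permuted bi-isotonic matrices. They left open whether an efficient method could do so. Pilliat (2025) answered positively, in the larger isotonic model, where only the workers are ordered. This raises a broader question: which property of a model makes efficient label recovery possible?

### 1.2. Our Contributions

Our answer is the number of mutually exclusive specialties that the model permits. We define this *specialization number* $s$ for any model closed under resampling and under adding zero rows and columns. It equals $1$ in the isotonic model. For $1/\lambda\le n\le d$, we prove the following.

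1. *One estimator for all models.* A convex program without tuning parameters has risk $O((1+s)d\log^2(d)/\lambda)$ in all models simultaneously (Theorem 1).
2. *A lower bound in each model.* If $s\ge1$, the model supports a prior under which degree-$D$ polynomials have risk at least of order $e^{-4\sqrt D}s\sqrt{nd}/\lambda$ (Theorem 2). For $d\asymp n$ and $D=o(\log^2n)$, the two bounds agree up to $n^{o(1)}$.
3. *A dichotomy.* A nonzero scale-invariant model with boundedly many specialties has no gap beyond logarithms. With unboundedly many, the majority-voting exponent is the best possible in polynomial time when $n=d$ and $\lambda=1$, assuming the planted clique conjecture (Theorem 5).
4. *Two skills suffice for a gap.* The single-index extension of the isotonic model to two skills is on the hard side of this dichotomy, although its minimax rate is parametric up to logarithms (Theorem 6).

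### 1.3. Technical Overview

The upper bound separates the algorithm from the model. The algorithm uses only the nonnegativity of $M$. It guarantees that the columns of $M$ on which it errs form a matrix of small *operator* norm. A combinatorial lemma then shows that a nonnegative matrix with small operator norm and large Frobenius norm contains many specialists. This extends a key observation of Pilliat (2025), that the two norms are comparable for isotonic matrices. The extraction of a submatrix is in the spirit of Bourgain and Tzafriri (1987). Diagonally dominant submatrices are also used by Hunter et al. (2024) to study rank.

The low-degree bound follows the framework of Schramm and Wein (2022) and the dual-certificate method of Sohn and Wein (2025). See also Luo and Gao (2024) for block models. We must handle arbitrary ability matrices, noiseless answers and a weighted loss. To do so, we build an explicit certificate from the events that certain workers and tasks are uninformative.

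The planted clique reduction belongs to the line of work of Berthet and Rigollet (2013). It hides one clique among simulated ones, a device related to the study of planted colorings by Kothari et al. (2023). It then uses random labels as a challenge that can be answered repeatedly only on the clique.

## 2. Problem Formulation

Throughout, $n\ge2$ and $1/\lambda\le n\le d$. The letters $c,C$ denote positive numerical constants whose values may change.

### 2.1. General Models of Abilities

A *model* is a nonempty set $\mathcal M$ of matrices of arbitrary sizes, with entries in $[0,1]$, that has two properties.

- *Resampling.* If $A\in\mathcal M$, then $(A_{i_uk_v})_{u,v}\in\mathcal M$ for all finite sequences of rows $(i_u)$ and columns $(k_v)$, with repetitions allowed.
- *Padding.* Appending a zero row or a zero column to a member of $\mathcal M$ gives a member of $\mathcal M$.

A model thus specifies which kinds of workers and tasks may coexist, and leaves their proportions free. It always allows workers who guess and tasks that nobody can solve. We call $\mathcal M$ *scale-invariant* if $hA\in\mathcal M$ whenever $A\in\mathcal M$, $h>0$ and the entries of $hA$ are at most $1$.

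### 2.2. The Specialization Number

A nonnegative $t\times t$ matrix $A$ is a *specialist matrix of level* $a\in(0,1]$ if, for every $j\in[t]$,

$$
\frac a2<A_{jj}\le a\qquad\text{and}\qquad\sum_{l\ne j}(A_{jl}+A_{lj})\le\frac a4 .
$$

Each of its $t$ workers is competent on one task, on which the others know little. For $\ell\ge1$, the *specialization number* of $\mathcal M$ is

$$
s_{\mathcal M}(\ell)=\max\big\{t:\ \mathcal M\text{ contains a }t\times t\text{ specialist matrix of level }a\ge t/\sqrt\ell\big\}, \tag{2}
$$

with $\max\emptyset=0$. It is nondecreasing in $\ell$ and at most $\sqrt\ell$.

We evaluate it at $\ell=\lambda n$, the mean number of answers per task. If these answers come in equal shares from $t$ specialties, their sum has mean of order $\ell a/t$. The condition in (2) asks that this be at least the noise level $\sqrt\ell$. For binary matrices, a specialist matrix is an identity matrix, so (2) is a scale-sensitive relative of the star number of Hanneke and Yang (2015).

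We write $s_{\mathcal M}(\infty)=\sup_\ell s_{\mathcal M}(\ell)$. In a scale-invariant model every specialist matrix can be rescaled to level $1$, so that

$$
s_{\mathcal M}(\ell)=s_{\mathcal M}(\infty)\wedge\lfloor\sqrt\ell\rfloor. \tag{3}
$$

### 2.3. Error Measures and Computational Constraints

The maximum risk of an estimator $\hat x\in\{-1,1\}^d$ is

$$
\mathcal R(\hat x,\mathcal M)=\sup_{M,x^*}\mathbb E\|M\operatorname{diag}(\hat x\ne x^*)\|_F^2 ,
$$

where $M$ ranges over the $n\times d$ members of $\mathcal M$. The minimax risk is $\mathcal R^*(\mathcal M)=\inf_{\hat x}\mathcal R(\hat x,\mathcal M)$.

For majority voting, let $m_k=\sum_iM_{ik}$. An error on task $k$ costs at most $m_k$ and, by Chebyshev's inequality, has probability at most $1\wedge n/(\lambda m_k^2)$. The risk is therefore at most $d\sqrt{n/\lambda}$, as announced.

We use two notions of computational hardness. First, let $B=\{(i,k):Y_{ik}\ne0\}$. A *degree-$D$ estimator* is a vector $f=(f_1,\dots,f_d)$ of real polynomials of degree at most $D$ in the entries of $Y$, whose coefficients may depend arbitrarily on $B$. Its loss is $\|M\operatorname{diag}(f-x^*)\|_F^2$, which is four times the previous loss for sign-valued $f$. Failure of such polynomials for $D\gg\log n$ is commonly taken as evidence against efficient algorithms, but it is not a proof.

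The second notion is the following standard assumption (Jerrum, 1992; Kučera, 1995).

**Planted clique conjecture.** *For every $\gamma\in(0,1/2)$, no randomized polynomial-time test distinguishes, with total error tending to zero, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\gamma}\rceil$ uniformly chosen vertices.*

## 3. Results

Section 3.1 treats arbitrary models and Section 3.2 gives the dichotomy. Our estimator, the Nonnegative Spectral Fit (**NSF**), is defined in Section 4. It runs in polynomial time, and its only input is $Y$.

### 3.1. Recovering the Labels in an Arbitrary Model

**Theorem 1 (Upper Bound)** *Let $\hat x$ be the output of **NSF**. For any $M\in[0,1]^{n\times d}$, any $x^*$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\|M\operatorname{diag}(\hat x\ne x^*)\|_{\rm op}^2\le C\,\frac{\lambda d+\log(d/\delta)}{\lambda^2}. \tag{4}
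$$

*Moreover, for every model $\mathcal M$,*

$$
\mathcal R(\hat x,\mathcal M)\le C\big(1+s_{\mathcal M}(\lambda n)\big)\frac{d\log^2d}{\lambda}. \tag{5}
$$

The constants do not depend on the model, which may therefore vary with $n$, $d$ and $\lambda$. In the isotonic model, (5) gives the rate of Pilliat (2025) with two logarithms instead of seven. The next theorem shows that the factor $s_{\mathcal M}(\lambda n)$ is an obstacle in each individual model.

**Theorem 2 (Low-Degree Lower Bound)** *Let $\mathcal M$ be a model with $s_{\mathcal M}(\lambda n)\ge1$, and let $D\ge1$. There exist $A\in\mathcal M$, a distribution on its rows and a distribution on its columns with the following property. Draw worker types $\theta_1,\dots,\theta_n$ and task types $\omega_1,\dots,\omega_d$ independently from these distributions. Set $M_{ik}=A_{\theta_i\omega_k}$, and draw $x^*$ uniformly and independently. Then every degree-$D$ estimator satisfies*

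$$
\mathbb E\|M\operatorname{diag}(f-x^*)\|_F^2\ \ge\ \frac1{72}\,\mathbb E\|M\|_F^2\ \ge\ c\,e^{-4\sqrt D}\,s_{\mathcal M}(\lambda n)\,\frac{\sqrt{nd}}\lambda .
$$

*This remains true if the coefficients of $f_k$ also depend on $\omega_k$.*

Under this prior, polynomials gain only a constant factor over the zero estimator, even though they know the prior. For $d\asymp n$ and $D=o(\log^2n)$, the bounds of Theorems 1 and 2 both equal

$$
s_{\mathcal M}(\lambda n)\,\frac d\lambda
$$

up to a factor $n^{o(1)}$, at every sampling rate. In this sense, no model calls for its own algorithm.

For $d\gg n$, the two bounds differ by a further factor $\sqrt{d/n}$. Even then, (5) is nearly the best bound that depends on the specialization number alone.

**Proposition 3** *Let $1\le t\le\sqrt{\lambda n}$. Let $\mathcal M_t$ be the model of all matrices from which resampling cannot produce a specialist matrix of size $t+1$. If $n\ge4096$, then $\mathcal R^*(\mathcal M_t)\ge c\,td/(\lambda\log d)$.*

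### 3.2. A Dichotomy and a Gap with Two Skills

Let $\mathcal S_t$ be the smallest model containing the identity matrix $I_t$. Its members consist of at most $t$ blocks of ones, on disjoint sets of rows and columns.

**Theorem 4 (Planted Clique Lower Bound)** *Assume the planted clique conjecture. Fix rational numbers $\rho\in[1,2)$ and $b\in[0,\rho/2]$, and fix $\varepsilon>0$. Let $\lambda=1$, $d=\lceil n^\rho\rceil$ and $t=\lfloor n^b\rfloor$. No randomized polynomial-time estimator satisfies $\mathcal R(\hat x,\mathcal S_t)\le t\,n^{1-\varepsilon}$ for all large $n$.*

When $n=d$, this confirms the linear dependence on the number of specialties against all efficient algorithms. It also yields a classification of scale-invariant models.

**Theorem 5 (Dichotomy)** *Let $\mathcal M$ be a fixed scale-invariant model containing a nonzero matrix.*

*(a) If $s_{\mathcal M}(\infty)<\infty$, then for all $1/\lambda\le n\le d$,*

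$$
\frac d{32\lambda}\le\mathcal R^*(\mathcal M)\le\mathcal R(\mathbf{NSF},\mathcal M)\le Cs_{\mathcal M}(\infty)\frac{d\log^2d}\lambda .
$$

*(b) If $s_{\mathcal M}(\infty)=\infty$, assume the planted clique conjecture. Let $\lambda=1$ and $d=\lceil n^\rho\rceil$ with $\rho\in[1,2)$ rational. For every $\varepsilon>0$, no randomized polynomial-time estimator satisfies $\mathcal R(\hat x,\mathcal M)\le n^{1-\varepsilon}\sqrt d$ for all large $n$.*

In case (b), efficient methods miss the parametric rate by a polynomial factor. For $n=d$ and $\lambda=1$, the optimal polynomial-time exponent is thus either $1$ or $3/2$, and majority voting attains $3/2$. By (3), Theorem 2 gives the analogous low-degree statement for every $\lambda$.

Case (b) includes models that are statistically easy. In the *$r$-skill model* $\mathcal I_r$,

$$
M_{ik}=\phi_k(\langle\theta_i,w_k\rangle),\qquad \theta_i\in\mathbb R^r,\quad w_k\in\mathbb R_+^r\setminus\{0\},
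$$

where each $\phi_k:\mathbb R\to[0,1]$ is nondecreasing and all parameters are unknown. Each worker has $r$ skills, and each task calls for its own mixture of them. For $r=1$ this is exactly the isotonic model.

**Theorem 6** *For every $r\ge1$, $\mathcal R^*(\mathcal I_r)\le Crd\log^2(d)/\lambda$. Suppose now that $r\ge2$ is fixed, $n=d$, $\lambda=1$, and the planted clique conjecture holds. Then, for every $\varepsilon>0$, no randomized polynomial-time estimator satisfies $\mathcal R(\hat x,\mathcal I_r)\le n^{3/2-\varepsilon}$ for all large $n$.*

The gap that Pilliat (2025) ruled out for one skill therefore appears with two, and it spans the whole range between the parametric rate and majority voting.

Two questions remain open. We do not determine the efficient rate of each model when $d\gg n$. Also, for sparse sampling and for general models that are not scale-invariant, our matching computational lower bound concerns polynomials only.

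## 4. Nonnegative Spectral Fit (NSF) for Recovering the Labels

### 4.1. The Convex Program

Once each column of $Y$ is multiplied by its label, the mean of the matrix is nonnegative. We search for a fractional version of this correction. For $p\in[0,1]^d$, let

$$
\Pi(p)=\big[\operatorname{diag}(p),\ -\operatorname{diag}(1-p)\big]\in\mathbb R^{d\times2d}.
$$

The matrix $Y\Pi(p)$ has two columns per task, one for each candidate label. Note that $\|\Pi(p)\|_{\rm op}\le1$.

> **Algorithm 1** Nonnegative Spectral Fit (**NSF**)
>
> **Data:** the response matrix $Y$.
>
> 1. Find $(\hat p,\hat W)$ minimizing $\|Y\Pi(p)-W\|_{\rm op}$ over $p\in[0,1]^d$ and $W\in[0,1]^{n\times2d}$, up to additive error $1$.
> 2. Return $\hat x_k=1$ if $\hat p_k\ge1/2$, and $\hat x_k=-1$ otherwise.

The objective is convex, and its Lipschitz constant and the diameter of the box are polynomial in $n,d$. Projected subgradient descent therefore performs the first step in polynomial time. The guarantee is deterministic.

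**Lemma 7** *Let $Z=Y-\lambda M\operatorname{diag}(x^*)$. Then $\lambda\|M\operatorname{diag}(\hat x\ne x^*)\|_{\rm op}\le4\|Z\|_{\rm op}+2$.*

**Proof** Let $p_k^*=\mathbf 1\{x_k^*=1\}$ and $W^*=\lambda M\operatorname{diag}(x^*)\Pi(p^*)$. This pair is feasible and has objective value at most $\|Z\|_{\rm op}$. By the triangle inequality,

$$
G=\hat W-\lambda M\operatorname{diag}(x^*)\Pi(\hat p)\quad\text{satisfies}\quad\|G\|_{\rm op}\le2\|Z\|_{\rm op}+1 .
$$

If $x_k^*=-1$ and $\hat x_k=1$, column $k$ of $G$ is $\hat W_{\cdot k}+\lambda\hat p_kM_{\cdot k}$. If $x_k^*=1$ and $\hat x_k=-1$, column $d+k$ is $\hat W_{\cdot,d+k}+\lambda(1-\hat p_k)M_{\cdot k}$. In both cases, that column is entrywise at least $\lambda M_{\cdot k}/2$. The operator norm does not increase when columns are deleted, and it is entrywise monotone on nonnegative matrices. The claim follows. ∎

### 4.2. Related Algorithms in the Literature

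OBI-WAN (Shah et al., 2020) and Iterative Spectral Voting (Pilliat, 2025) extract one leading singular vector at a time and use it to organize a vote. **NSF** treats all directions together and does not split the sample, which is what keeps (5) linear in the number of specialties. Unlike Iterative Spectral Voting, it does not identify a subset of labels that are guaranteed to be correct.

Convex programs have been used in crowdsourcing to cluster workers (Kim et al., 2021) and to resist adversarial raters (Steinhardt et al., 2016). **NSF** needs neither clusters nor trusted ratings.

## 5. Examples

The table lists the specialization numbers of several models, padded with zeros where necessary. The last column is the rate of Theorems 1 and 2 for $n=d$ and $\lambda=1$, up to factors $n^{o(1)}$.

| Model | Order of $s_{\mathcal M}(\ell)$ | Rate |
|---|---|---|
| Dawid–Skene, bi-isotonic, isotonic | $1$ | $n$ |
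| Rank at most $r$, including $r$ types | $r\wedge\sqrt\ell$ | $rn\wedge n^{3/2}$ |
| Sums of $r$ nonnegative isotonic matrices, each with its own ranking | $r\wedge\sqrt\ell$ | $rn\wedge n^{3/2}$ |
| $M_{ik}=\phi_k(\theta_i)$, with $\phi_k$ 1-Lipschitz on $([0,1]^r,\Vert\cdot\Vert_\infty)$ and $r$ fixed | $\ell^{r/(2r+2)}$ | $n^{1+r/(2r+2)}$ |
| $\mathcal I_r$ with $r\ge2$ | $\sqrt\ell$ | $n^{3/2}$ |

*One ranking.* Each task of a specialist matrix has a different strictly best worker. A common ranking therefore forces $t=1$.

*Low rank.* A specialist matrix is strictly diagonally dominant, hence invertible. The model contains $I_r$, so $s_{\mathcal M}(\infty)=r$.

*Sums of isotonic matrices.* If worker $j$ were outside the top two in all $r$ rankings, column $j$ would have sum at least $3A_{jj}>5a/4$, which is impossible. Hence $t\le2r$. The model again contains $I_r$.

*Lipschitz abilities.* Specialists of level $a$ are more than $a/4$ apart, so $t\le(5/a)^r$. Together with $a\ge t/\sqrt\ell$, this gives $t^{r+1}\le(5\sqrt\ell)^r$. Conversely, let $m=\lfloor\ell^{1/(2r+2)}\rfloor$ and take a grid of $m^r$ points with spacing $1/m$. The functions $\phi_j=(1/m-\|\cdot-\theta_j\|_\infty)_+$ produce $I_{m^r}/m$. So intermediate exponents occur without scale invariance.

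*Two skills.* Take distinct unit vectors $\theta_j=w_j$ in the positive quadrant, and $\phi_j(z)=\mathbf 1\{z\ge1\}$. This produces $I_t$ for every $t$.

## Appendix A. Proof of the Upper Bound (Theorem 1)

### A.1. From the operator norm to the Frobenius norm

**Lemma 8** *Let $A\in\mathcal M$ be of size $n\times d$, and let $\ell\ge1$. If $\|A\|_{\rm op}^2\le nd/\ell$, then*

$$
\|A\|_F^2\le200\big(1+s_{\mathcal M}(\ell)\big)\log_2^2(2\ell)\,\frac{nd}\ell .
$$

**Proof** Write $\sigma^2=nd/\ell$.

**Step 1: Weights.** Let $H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. The series $\sum_{m\ge0}(H/2\sigma)^m\mathbf 1$ converges to a positive vector $(g,h)\in\mathbb R^n\times\mathbb R^d$. It satisfies $Ah\le2\sigma g$ and $A^Tg\le2\sigma h$ entrywise. With $z_{ik}=g_i/h_k$, this reads

$$
\sum_kA_{ik}/z_{ik}\le2\sigma\ \text{ for all }i,\qquad\sum_iA_{ik}z_{ik}\le2\sigma\ \text{ for all }k. \tag{6}
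$$

By (6), the entries with $z_{ik}<\sigma/n$ sum to at most $2\sigma^2$, and so do those with $z_{ik}\ge d/\sigma$. The entries with $A_{ik}\le\ell^{-1/2}$ have squares summing to at most $\sigma^2$. Since $A_{ik}\le1$, these three groups contribute at most $5\sigma^2$ to $\|A\|_F^2$.

As $(d/\sigma)/(\sigma/n)=\ell$, the other entries are covered by at most $\log_2^2(2\ell)$ sets of the form

$$
E=\{(i,k):\ a/2<A_{ik}\le a,\ \ b\le z_{ik}<2b\},\qquad a\in(0,1],\ b>0 .
$$

It suffices to show that each nonempty such set satisfies

$$
a^2|E|\le192\big(1+s_{\mathcal M}(\ell)\big)\sigma^2. \tag{7}
$$

**Step 2: Two random elements of $E$ interact weakly.** Let $p_i$ and $q_k$ count the elements of $E$ in row $i$ and in column $k$. By (6), $p_i\le8\sigma b/a$ and $q_k\le4\sigma/(ab)$. Both vectors sum to $|E|$, so $\|p\|_2\|q\|_2\le6\sigma|E|/a$. If $(i,k)$ and $(i',k')$ are independent and uniform in $E$, then

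$$
\mathbb E A_{ik'}=\frac{p^TAq}{|E|^2}\le\frac{6\sigma^2}{a|E|}. \tag{8}
$$

**Step 3: Extracting specialists.** Let $t=\lfloor a^2|E|/(192\sigma^2)\rfloor$. If $t=0$, then (7) holds. Otherwise, draw $2t$ independent uniform elements $(i_u,k_u)$ of $E$ and set $A'_{uv}=A_{i_uk_v}$. This matrix belongs to $\mathcal M$, and its diagonal entries lie in $(a/2,a]$. By (8), for each $u$,

$$
\mathbb E\sum_{v\ne u}(A'_{uv}+A'_{vu})\le\frac{24t\sigma^2}{a|E|}\le\frac a8 .
$$

By Markov's inequality, this sum is at most $a/4$ with probability at least $1/2$. Some outcome therefore has at least $t$ such indices. Keeping $t$ of them gives a specialist matrix of level $a$ in $\mathcal M$.

Finally, $a|E|/2\le\mathbf 1^TA\mathbf 1\le\sigma\sqrt{nd}=\sigma^2\sqrt\ell$, so $t\le a\sqrt\ell$. Hence $t\le s_{\mathcal M}(\ell)$, which proves (7). ∎

### A.2. Conclusion of the proof

We use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$ in absolute value. If $\sum_j\mathbb EX_{ij}^2\le v$ for all $i$, then $\mathbb P(\|X\|_{\rm op}>C\sqrt v+u)\le me^{-u^2/C}$ for all $u\ge0$.

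Apply this to the symmetric dilation of $Z$, with $m=n+d$ and $v=\lambda d$. Together with Lemma 7, it gives (4).

Now let $M\in\mathcal M$ and $\delta=1/d$. The failure event contributes at most $n\le d/\lambda$ to the risk. Outside it, the matrix $A=M\operatorname{diag}(\hat x\ne x^*)$ belongs to $\mathcal M$ and satisfies

$$
\|A\|_{\rm op}^2\le\frac{Kd}\lambda,\qquad K=C\Big(1+\frac{\log d}{\lambda d}\Big)\ge1 .
$$

Let $\ell=\lambda n/K$. If $\ell<1$, then $\|A\|_F^2\le nd\le Kd/\lambda$. If $\ell\ge1$, we apply Lemma 8 and the monotonicity of $s_{\mathcal M}$. In both cases,

$$
\|A\|_F^2\le200\big(1+s_{\mathcal M}(\lambda n)\big)K\log_2^2(2\lambda n)\,\frac d\lambda .
$$

Since $\log_2^2(2\lambda n)\le C\min(\log^2d,\lambda d)$, we have $K\log_2^2(2\lambda n)\le C\log^2d$. This proves (5). ∎

## Appendix B. Proof of the Low-Degree Lower Bound (Theorem 2)

### B.1. The prior

Let $t=s_{\mathcal M}(\lambda n)$. Take a $t\times t$ specialist matrix $A\in\mathcal M$ of level $a\ge t/\sqrt{\lambda n}$, and append a zero row and a zero column, both indexed by $0$. Set $\tau=e^{-2\sqrt D}/4$. For $j\in[t]$, let

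$$
\mathbb P(\theta_i=j)=\frac\tau{a\sqrt{\lambda n}},\qquad\mathbb P(\omega_k=j)=\frac\tau{a\sqrt{\lambda d}} .
$$

The remaining mass, which is at least $1-\tau\ge1/2$, goes to type $0$. Keeping only the diagonal of $A$ gives

$$
\mathbb E\|M\|_F^2\ge nd\cdot t\cdot\frac{\tau^2}{a^2\lambda\sqrt{nd}}\cdot\frac{a^2}4=\frac{e^{-4\sqrt D}}{64}\,t\,\frac{\sqrt{nd}}\lambda .
$$

This is the second inequality of the theorem. Since the rows and columns of $A$ have sums at most $5a/4$, we also have

$$
\max_l\mathbb EA_{\theta_1l}\le\frac{5\tau}{4\sqrt{\lambda n}},\qquad\max_j\mathbb EA_{j\omega_1}\le\frac{5\tau}{4\sqrt{\lambda d}}. \tag{9}
$$

### B.2. A comparison lemma

View workers and tasks as the vertices of a complete bipartite graph. Fix two distinct workers $i,i'$ and a task $k$, called the *roots*. All edges other than $(i,k)$ and $(i',k)$ are called *outer*. Each outer edge has a non-root endpoint. Let $B^\circ$ be the set of observed outer edges.

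Let $P$ be the joint law of the non-root latent variables and the outer responses, given $B^\circ$ and arbitrary values of $\theta_i,\theta_{i'},\omega_k,x_k^*$. Let $Q$ be the same law when all three roots have type $0$. It depends only on $B^\circ$.

**Lemma 9** *There is a function $\Gamma(B^\circ)\ge1$, with $\mathbb E\Gamma(B^\circ)\le2$, that has the following property. For all values of the root variables and every polynomial $h$ of degree at most $D$ in the outer responses,*

$$
(\mathbb E_Qh)^2\le\Gamma(B^\circ)\,\mathbb E_Ph^2 .
$$

**Proof** For $\beta\subseteq B^\circ$, write $Y^\beta=\prod_{e\in\beta}Y_e$. Given $B^\circ$, the polynomial $h$ is a linear combination of the $Y^\beta$ with $|\beta|\le D$.

**Step 1: Pieces.** Link two edges of $\beta$ if they share a non-root vertex, and call the resulting connected classes the *pieces* of $\beta$. A piece is *rooted* if one of its edges meets a root.

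Distinct pieces have disjoint sets of non-root vertices, so their monomials are independent under both $P$ and $Q$. An unrooted piece has the same mean under the two laws. A rooted piece has mean zero under $Q$, because it contains an independent fair sign. Thus

$$
\mathbb E_QY^\beta=\mathbb E_P[Y^\beta]\,\mathbf 1\{\beta\text{ has no rooted piece}\}. \tag{10}
$$

**Step 2: An orthogonal family.** Let $\mathcal A$ consist of the sets of at most $D$ outer edges whose pieces are all rooted, including the empty set. For $\alpha\in\mathcal A$, let $V(\alpha)$ be its set of non-root vertices. Let $O_\alpha$ be the event that they all have type $0$, and let $\pi_\alpha\ge2^{-|V(\alpha)|}$ be its probability. For $\alpha\subseteq B^\circ$, define

$$
\xi_\alpha=Y^\alpha\,\mathbf 1_{O_\alpha}/\pi_\alpha .
$$

Given $O_\alpha$, the responses on observed edges meeting $V(\alpha)$ are independent fair signs. They are independent of the remaining responses, whose law is unchanged. Hence $\mathbb E_P[\xi_\alpha Y^\beta]$ vanishes unless the edges of $\beta$ meeting $V(\alpha)$ are exactly those of $\alpha$. This gives

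$$
\mathbb E_P[\xi_\alpha Y^\beta]=\mathbb E_P[Y^{\beta\setminus\alpha}]\,\mathbf 1\{\alpha\text{ is a union of pieces of }\beta\}. \tag{11}
$$

Conditioning on $O_\alpha\cap O_{\alpha'}$ shows likewise that the $\xi_\alpha$ are orthogonal under $P$, with $\mathbb E_P\xi_\alpha^2=1/\pi_\alpha$.

**Step 3: The certificate.** Let $\nu(\alpha)$ be the number of pieces of $\alpha$, and set

$$
g=\sum_{\alpha\in\mathcal A,\ \alpha\subseteq B^\circ}(-1)^{\nu(\alpha)}\,\mathbb E_P[Y^\alpha]\,\xi_\alpha .
$$

For $|\beta|\le D$, (11) and the independence of pieces give $\mathbb E_P[gY^\beta]=\mathbb E_P[Y^\beta]\sum_\alpha(-1)^{\nu(\alpha)}$, where $\alpha$ ranges over the unions of rooted pieces of $\beta$. This sum is $1$ if there is no rooted piece, and $0$ otherwise. By (10), $\mathbb E_P[gh]=\mathbb E_Qh$. By the Cauchy–Schwarz inequality, it remains to bound

$$
\mathbb E_Pg^2=\sum_{\alpha\in\mathcal A,\ \alpha\subseteq B^\circ}(\mathbb E_PY^\alpha)^2/\pi_\alpha .
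$$

**Step 4: Norm of the certificate.** Suppose that $V(\alpha)$ contains $u=u(\alpha)$ workers and $v=v(\alpha)$ tasks. Each is connected to a root within $\alpha$. So $\alpha$ contains a forest with $u+v$ edges that covers $V(\alpha)$ and has one root in each tree.

We have $|\mathbb E_PY^\alpha|\le\mathbb E_P\prod_{e\in\alpha}M_e$. Bound the factors outside the forest by $1$, and integrate out the non-root leaves one at a time using (9). This gives

$$
|\mathbb E_PY^\alpha|\le\Big(\frac{5\tau}{4\sqrt{\lambda n}}\Big)^u\Big(\frac{5\tau}{4\sqrt{\lambda d}}\Big)^v .
$$

Consequently,

$$
\mathbb E_Pg^2\le\Gamma(B^\circ):=\sum_{\alpha\in\mathcal A,\ \alpha\subseteq B^\circ}\Big(\frac{4\tau^2}{\lambda n}\Big)^{u(\alpha)}\Big(\frac{4\tau^2}{\lambda d}\Big)^{v(\alpha)} .
$$

**Step 5: Counting.** We have $\mathbb P(\alpha\subseteq B^\circ)=\lambda^{|\alpha|}\le\lambda^{u+v}$, and there are at most $n^ud^v/(u!\,v!)$ choices for $V(\alpha)$. If $m=u+v\ge1$, these vertices and the roots span at most $(m+3)^2/4\le4m^2$ edges. The number of ways to choose at most $D$ of them is bounded by

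$$
\sum_{j\le D}\frac{(4m^2)^j}{j!}\le\sum_{j\ge0}\frac{(4m^2D)^j}{(j!)^2}\le e^{4m\sqrt D}.
$$

Therefore

$$
\mathbb E\Gamma(B^\circ)\le\sum_{u,v\ge0}\frac{(4\tau^2e^{4\sqrt D})^{u+v}}{u!\,v!}=e^{1/2}\le2 .\qquad∎
$$

### B.3. Conclusion of the proof

Let $y=(0,0)$ if $\lambda\le2/3$, and $y=(1,-1)$ otherwise. For $j,l\in[t]$, consider the events

$$
\begin{aligned}
F^+_{jl}&=\{\theta_i=j,\ \theta_{i'}=0,\ \omega_k=l,\ x_k^*=1,\ (Y_{ik},Y_{i'k})=y\},\\
F^-_{jl}&=\{\theta_i=0,\ \theta_{i'}=j,\ \omega_k=l,\ x_k^*=-1,\ (Y_{ik},Y_{i'k})=y\}.
\end{aligned}
$$

All these events are disjoint. Given the latent values specified by either one, the pair $y$ has probability at least $1/9$. Indeed, this probability is $(1-\lambda)^2$ in the first case and at least $\lambda^2/4$ in the second. Hence

$$
\mathbb P(F^\pm_{jl})\ge\tfrac1{36}\,\mathbb P(\theta_i=j,\ \omega_k=l).
$$

Given $B^\circ$, the estimator $f_k$ reduces to the same polynomial $h$ of the outer responses on $F^+_{jl}$ and on $F^-_{jl}$. Applying Lemma 9 to $h-1$ and to $h+1$ yields

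$$
\sum_\pm\mathbb E\big[(f_k-x_k^*)^2\mid F^\pm_{jl},B^\circ\big]\ge\frac{(\mathbb E_Qh-1)^2+(\mathbb E_Qh+1)^2}{\Gamma(B^\circ)}\ge\frac2{\Gamma(B^\circ)} .
$$

The set $B^\circ$ is independent of $F^\pm_{jl}$, and $\mathbb E[2/\Gamma(B^\circ)]\ge1$ by Jensen's inequality. On both events, $M_{ik}^2+M_{i'k}^2=A_{jl}^2$. Summing over $j,l$, we obtain

$$
\mathbb E\big[(M_{ik}^2+M_{i'k}^2)(f_k-x_k^*)^2\big]\ge\tfrac1{36}\,\mathbb EM_{ik}^2 .
$$

Take $i'=i+1$ modulo $n$ and sum over $i$ and $k$. The left side becomes twice the risk, which proves the first inequality of Theorem 2. ∎

## Appendix C. Proofs of Theorems 4 and 5

### C.1. Proof of Theorem 4

Suppose that such an estimator exists. Choose a rational $\gamma>0$ with $6\gamma<\varepsilon$ and $\rho(1/2+\gamma)<1$. We construct a test for a clique $K$ of size $\kappa=\lceil N^{1/2-\gamma}\rceil$. All estimates below hold for large $N$.

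**Step 1: Parameters.** Let $n$ be the largest integer such that $d+Jn\le N$, where $d=\lceil n^\rho\rceil$ and $J=\lceil2\log_2d\rceil$. Then $d\le N\le Cd\log d\le n^2$. Let $n'=\lfloor n/2\rfloor$ and $d'=\lfloor d/2\rfloor$. Fix disjoint vertex sets $V_0$ of size $d'$ and $V_1,\dots,V_J$ of size $n'$.

Under the planted law, put $S_j=K\cap V_j$ and $T=K\cap V_0$. Their sizes are hypergeometric, with means $\bar u=\kappa n'/N$ and $\bar v=\kappa d'/N$. The choice of $\gamma$ gives

$$
\bar v\ge\bar u\ge n^{\Omega(1)},\qquad\bar u\bar v\ge n^{1-5\gamma},\qquad2t\bar u\le n',\qquad2t\bar v\le d', \tag{12}
$$

where the last two inequalities use $t\le\sqrt N$. Let $G_j$ be the event that $|S_j|\in[\bar u/2,2\bar u]$ and $|T|\in[\bar v/2,2\bar v]$. By Chebyshev's inequality, $\mathbb P(G_j^c)\le8/\bar u$.

**Step 2: The test.** For each $j\in[J]$, build an $n\times d$ sign matrix using fresh randomness.

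1. In the top-left $n'\times d'$ corner, put the $\pm1$ adjacency matrix between $V_j$ and $V_0$.
2. Draw $t-1$ independent pairs of sizes from the law of $(|S_1|,|T|)$ given $G_1$, by simulation and rejection. Place blocks of ones of these sizes on disjoint rows and columns that avoid those of the corner. They fit by (12).
3. Fill all other entries with independent fair signs.
4. Multiply each column $k$ by an independent fair sign $x_k$.
5. Permute rows and columns uniformly, run the estimator, and undo the permutation of its output. Let $C_j=\{k\in V_0:\hat x_k=x_k\}$.

Declare that a clique is present if $\bigcap_jC_j\ne\emptyset$. The sampling steps can be carried out in polynomial time with exponentially small error.

**Step 3: No clique.** Before the multiplication by signs, the columns indexed by $V_0$ are uniform and independent of the other columns. The signs $(x_k)_{k\in V_0}$ are therefore independent of the estimator's input and of the permutations. Thus $C_j$ is a uniform subset of $V_0$. The rounds use disjoint sets of edges, so they are independent. The test errs with probability at most $d2^{-J}\le1/d$.

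**Step 4: Planted clique.** Fix $j$ and condition on $G_j$. Given the blocks and the labels, the estimator's input follows (1) with $\lambda=1$ and a matrix $M\in\mathcal S_t$. One of its $t$ blocks is the image of $S_j\times T$.

The sizes of the $t$ blocks are independent and identically distributed. Given the sizes, their positions are uniform. The blocks are thus exchangeable, and each carries a fraction $1/t$ of the expected loss. Therefore

$$
\mathbb E\big[\,|S_j|\,|T\setminus C_j|\ \big|\ G_j\big]\le n^{1-\varepsilon}.
$$

On $G_j$ we have $|S_j||T|\ge\bar u\bar v/4$. By Markov's inequality and (12),

$$
\mathbb P\big(|T\setminus C_j|\ge|T|/J\ \big|\ G_j\big)\le4Jn^{-\gamma}.
$$

With probability at least $1-8J/\bar u-4J^2n^{-\gamma}\to1$, every round misses fewer than $|T|/J$ elements of $T$. Some element of $T$ then belongs to all the $C_j$. This contradicts the planted clique conjecture. ∎

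### C.2. Proof of Theorem 5

*(a)* A nonzero scale-invariant model contains all constant matrices, so $s_{\mathcal M}(\infty)\ge1$. The upper bound follows from Theorem 1. The lower bound is proved for a constant matrix in Appendix D.1.

*(b)* Fix $t$, and let $m>t$. The model contains a specialist matrix of size $m^2$ and level $1$. By the pigeonhole principle, $m$ of its diagonal entries lie within $1/m$ of each other. The off-diagonal entries of the corresponding principal submatrix sum to at most $m$.

A uniform choice of $t$ of these $m$ indices keeps each off-diagonal entry with probability at most $t^2/m^2$. Some choice thus has off-diagonal sum at most $t^2/m$. Divide that matrix by its largest entry, which exceeds $1/2$, and let $m\to\infty$. This shows that $I_t$ is a limit of members of $\mathcal M$.

By resampling and padding, every member of $\mathcal S_t$ is such a limit. For fixed $n$ and $d$, the risk of any estimator is a polynomial in the entries of $M$, hence continuous. So $\mathcal R(\hat x,\mathcal M)\ge\mathcal R(\hat x,\mathcal S_t)$ for all $t$. Theorem 4, applied with $b=\rho/2$ and $\varepsilon/2$, completes the proof. ∎

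## Appendix D. Proofs of the Statistical Bounds

### D.1. Constant matrices and proof of Proposition 3

We first recall the standard argument for the parametric lower bound; see also Shah et al. (2020) and Pilliat (2025). Draw the labels uniformly, and let all abilities equal $\mu=1/(2\sqrt{\lambda n})$. The columns are independent. The Kullback–Leibler divergence between the two possible laws of a column is

$$
n\lambda\mu\log\frac{1+\mu}{1-\mu}\le4n\lambda\mu^2=1 .
$$

By Pinsker's inequality, any estimator errs on each task with probability at least $(1-2^{-1/2})/2>1/8$. Its risk is at least $nd\mu^2/8=d/(32\lambda)$.

For Proposition 3, let $m=\max(1,t/(4\log d))$. Let the entries of $M$ be independent, equal to $m\mu\le1/2$ with probability $1/m$ and to $0$ otherwise. After averaging over $M$, the pair $(Y,x^*)$ has the same law as above. Each error probability is therefore still at least $1/8$.

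By Chebyshev's inequality, a column has fewer than $n/(2m)$ nonzero entries with probability at most $4m/n\le4/\sqrt n\le1/16$. The average risk is thus at least

$$
d\cdot\frac1{16}\cdot\frac n{2m}\,(m\mu)^2=\frac{md}{128\lambda}.
$$

If $m=1$, then $M$ is constant and belongs to $\mathcal M_t$. If $m>1$, note that any specialist matrix obtained from $M$ is diagonal. A union bound gives

$$
\mathbb P(M\notin\mathcal M_t)\le(nd)^{t+1}e^{-t(t+1)/m}\le d^{-4}.
$$

This event contributes at most $d^{-2}$ to the average risk, and the proposition follows. ∎

### D.2. Proof of Theorem 6

The class $\mathcal I_r$ is a scale-invariant model. In particular, a zero row is obtained by adding a worker with very negative skills and setting each $\phi_k$ to zero below the existing workers. For $r\ge2$, Section 5 shows that $s_{\mathcal I_r}(\infty)=\infty$. The computational statement thus follows from Theorem 5(b).

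For the minimax bound, let $\mathcal E$ be the family of sets

$$
\{(i,k):\langle\theta_i,w_k\rangle>b_k\},
$$

as the parameters range over all real values for which no equality holds. By Warren (1968), $m$ polynomials of degree at most $2$ in $v\le m$ variables have at most $(8em/v)^v$ strict sign patterns. If $v>m$, they trivially have at most $2^v$. Here $m=nd$ and $v\le3rd$, so

$$
H:=\log(2d|\mathcal E|)\le Crd\log d .
$$

Set $\Delta(E)=\sqrt{2\lambda|E|H}+2H$. Let $\hat x$ be any sign vector such that

$$
\sum_{(i,k)\in E}\hat x_kY_{ik}\ge-\Delta(E)\qquad\text{for all }E\in\mathcal E, \tag{13}
$$

or an arbitrary one if none exists. By Bernstein's inequality and a union bound, with probability at least $1-1/d$,

$$
\Big|\sum_{(i,k)\in E}(x_k^*Y_{ik}-\lambda M_{ik})\Big|\le\Delta(E)\qquad\text{for all }E\in\mathcal E. \tag{14}
$$

On this event $x^*$ satisfies (13), and hence so does $\hat x$.

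For $a\in(0,1)$, let $E_a=\{(i,k):M_{ik}>a,\ \hat x_k\ne x_k^*\}$. This set belongs to $\mathcal E$, because each $\phi_k$ is nondecreasing and a column can be excluded by taking $b_k$ large. Combining (13) and (14) gives $\lambda a|E_a|\le2\Delta(E_a)$, and therefore $a^2|E_a|\le32H/\lambda$. It follows that

$$
\|M\operatorname{diag}(\hat x\ne x^*)\|_F^2=\int_0^12a|E_a|\,da\le\frac{nd}{d^2}+\int_{1/d}^1\frac{64H}{\lambda a}\,da\le\frac{Crd\log^2d}\lambda .
$$

The failure of (14) contributes at most $n$ to the risk, which completes the proof. ∎
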